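# Chains of Actions Determine the Joint Sensitivity of an Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Active reinforcement learning ranks the actions of an expert's Markov decision process (MDP) by how wrong each can be, with all others correct, before the optimal policy changes. We ask how much error the policy tolerates in total when every action may be wrong. One-action radii can overestimate this joint radius by any factor. We show that it is nevertheless determined, up to a factor of $8e<22$, by the cheapest cycle in a graph of pairwise sensitivities. The factor does not depend on the size, structure or discount of the MDP, whereas earlier matrix perturbation bounds lose a factor proportional to the number of states. A polynomial-time algorithm returns both a guarantee for the policy and a perturbation showing that the guarantee is nearly tight. Computing the radius exactly is NP-hard. The main tool is an eigenvalue inequality which also proves, up to a constant, the spectral form of the Caccetta–Häggkvist conjecture.

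## 1. Introduction

An agent that receives a model from an expert has to decide which parts of it to check. Epshteyn, Vogel and DeJong (2008) assign a radius to each state/action pair. It is the radius of the largest ball of errors in that pair's parameters on which the model's optimal policy stays optimal. Pairs with small radii are tested first.

Each radius is computed as if the rest of the model were right. An expert, however, is usually slightly wrong in many places, and errors interact. Suppose that a delivery robot believes two corridors to be equally good. Then the probability of drifting into one rather than the other appears irrelevant. It becomes relevant as soon as a second error makes one corridor worse. Such effects can run through arbitrarily many actions.

In this work, we study the *joint radius*: the largest total error, summed over actions, that the optimal policy is sure to survive. Interactions of every order affect it. Our main result is that all of them can be accounted for, up to a universal constant, by multiplying pairwise sensitivities around a single chain of actions. An adversary who may distribute errors in any way gains only a constant factor over one who picks a chain and spends equally on its members. The one-action radii correspond to chains of length one.

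The result gives active reinforcement learning a sound stopping rule. We also show that three natural strengthenings are intractable under standard assumptions.

## 2. Related Work

When only rewards are uncertain, the region in which a policy is optimal is convex, so the joint radius is the smallest one-action radius. This is the 100% rule of linear programming (Bradley et al., 1977). For transition probabilities the region is not convex and the rule fails.

Much is known about the *value* of a policy under model error. It can be bounded by the simulation lemma (Lobel & Parr, 2024), differentiated (Badings et al., 2023), or minimized over an uncertainty set (Givan et al., 2000), including sets with a shared budget (Kumar et al., 2025). Optimality depends instead on a difference of values in the same perturbed world, where large changes may cancel.

We treat the joint radius as a distance to matrix singularity. Entrywise versions of this distance are NP-hard (Poljak & Rohn, 1993). For $N\times N$ matrices, Rump (1999) showed that a classical spectral-radius test approximates them within $(3+2\sqrt2)N$. The idea that a heavy cycle yields a singular perturbation is due to Rump (1997). Our Lemma 5.3 is a variant with a better constant for a suitably chosen cycle.

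The closest work is that of Kjellqvist and Doyle (2022) in robust control. They also sum the errors, and study the measure
$$\nu(K)=\max\{\rho(\operatorname{diag}(\lambda)K):\lambda\ge0,\ \|\lambda\|_1\le1\}$$
of a nonnegative matrix $K$, where $\rho$ is the spectral radius. Their computable bound is within a factor $N$ of $\nu$, and they show that it can lose this factor. Lemma 5.1 gives a computable bound within $4e$.

That lemma is also related to a conjecture of Charbit (Sullivan, 2006, Conjecture 6.18): a digraph on $N$ vertices with spectral radius at least $N/k$ has a cycle of length at most $k$. The Caccetta–Häggkvist conjecture makes the stronger assumption that all out-degrees are at least $N/k$, and is known up to an additive constant (Chvátal & Szemerédi, 1983). We obtain length at most $4ek$ under the spectral assumption, and know of no earlier linear bound.

## 3. Preliminaries

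The expert's MDP has $n$ states, action set $A$ and discount factor $\alpha\in(0,1)$. We call a state/action pair $x=(s_x,a_x)$ simply an *action*. It has a reward $R_x$ and a row vector $T_x$ of transition probabilities with support $Next(x)$.

A policy is *optimal* if it is optimal from every state. This is the same as maximizing utility for an initial distribution with full support. For a policy $\pi$, the *gap* of an action $b$ not used by $\pi$ is
$$\Delta_b=V^\pi(s_b)-R_b-\alpha T_bV^\pi .$$
The policy is optimal if and only if all gaps are nonnegative. From now on $\pi$ is the optimal policy of the expert's model. We assume that it is unique, so all gaps are positive.

An error in $x$ is a pair $\delta_x=(\delta T_x,\delta R_x)$, where $\delta T_x$ is supported on $Next(x)$ and sums to zero. Errors range over a linear space $E_x$ of such pairs with an arbitrary norm $\|\cdot\|_x$. Thus transitions, rewards or both may be uncertain, and $E_x=\{0\}$ describes a trusted action. The *total error* is
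$$\|\delta\|=\sum_x\|\delta_x\|_x .$$

Call $\delta$ *valid* if it makes no probability negative. Let $C$ be the set of valid errors under which $\pi$ remains optimal. The joint radius is the radius of the largest ball about the expert's model that fits inside $C$:
$$r=\sup\{t:\ \|\delta\|\le t\Rightarrow\delta\in C\}.$$
The largest ball of valid errors has the easily computed radius
$$r_0=\min_{x,\ s\in Next(x)}\frac{T_x(s)}{\max\{|\delta T_x(s)|:\|\delta_x\|_x\le1\}} .$$

**Example.** Take states $1,\bar1,\dots,d+1,\overline{d+1}$. For $i\le d$, the states $i$ and $\bar i$ move to $i+1$ with probabilities $p_i$ and $\bar p_i$, and otherwise to $\overline{i+1}$. The expert sets these to $1/2$, and only they are uncertain, with error $|p-1/2|$. State $d+1$ pays 1, state $\overline{d+1}$ pays 0, and the process then ends. At a start state the agent either collects $\theta=\alpha^{d+1}(t/d)^d$ and moves to $\bar1$, or collects nothing and moves to $1$. The gap is
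$$\theta-\alpha^{d+1}\prod_{i=1}^d(p_i-\bar p_i).$$
No change to fewer than $d$ actions affects it. Yet $r=t$ for any chosen $t\in(0,1/2)$. Examining all sets of a bounded number of actions therefore cannot approximate $r$.

## 4. The Chain Algorithm

Fix an action $b$ not used by $\pi$, and consider the $n$ actions of $\pi$ together with $b$. Let $B$ be the square matrix whose row for action $x$ is
$$(e_{s_x}^{\top}-\alpha T_x,\ -R_x),$$
with the row of $b$ last. A Schur complement gives $\det B=\det(I-\alpha T^\pi)\,\Delta_b$. The first factor is positive in every MDP.

Write column $y$ of $B^{-1}$ as $(g_y,h_y)$, with $g_y\in\mathbb R^n$ and $h_y\in\mathbb R$, and define
$$M^b(\delta)_{xy}=\alpha\,\delta T_x\,g_y+\delta R_x\,h_y .$$
An error $\delta$ replaces $B$ by $(I-M^b(\delta))B$. Hence, for valid $\delta$,
$$\text{the perturbed gap of } b \text{ has the sign of }\det(I-M^b(\delta)).\tag{1}$$
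Row $x$ of $M^b(\delta)$ is linear in $\delta_x$ and does not depend on the other errors. The *pairwise sensitivities* are
$$K^b_{xy}=\max\{|M^b(\delta)_{xy}|:\ \|\delta_x\|_x\le1\}.$$

A *chain* of a nonnegative matrix $K$ is a cyclic sequence $(x_1,\dots,x_d)$ of $d\ge1$ distinct indices. Its *weight* and *price* are
$$w=K_{x_1x_2}K_{x_2x_3}\cdots K_{x_dx_1}\qquad\text{and}\qquad d\,w^{-1/d}.$$
The price is the least total size $\sum_i\lambda_i$ for which the amplification $w\prod_i\lambda_i$ around the chain reaches 1. If only $x$ is wrong, the determinant in (1) is $1-M^b(\delta)_{xx}$. So the price of the chain $(x)$ is exactly the error in $x$ needed to close the gap, validity aside.

The algorithm has the following steps.

1. Compute $K^b$ for every action $b$ not used by $\pi$.
2. Let $\hat r$ be the smallest price of any chain of any $K^b$. If $\hat r=\infty$, return it.
3. Find $b$ and a chain $(x_1,\dots,x_d)$ minimizing the *reduced price* $d\,(2w)^{-1/d}$.
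4. Choose unit errors $\xi_i\in E_{x_i}$ with $M^b(\xi)_{x_ix_{i+1}}=K^b_{x_ix_{i+1}}$, taking indices modulo $d$.
5. Choose signs $\epsilon_i$ such that the error $\delta^*$ with $\delta^*_{x_i}=(2\hat r/d)\,\epsilon_i\xi_i$, and zero elsewhere, satisfies $\det(I-M^b(\delta^*))<0$.
6. Return $\hat r$ and $\delta^*$.

Two things could make $\hat r$ misleading. Exponentially many expensive chains might add up to a cheap perturbation, and a cheap chain might be cancelled by other terms of the determinant. The next section rules out both. We explain how to find the signs in Section 6.

## 5. Sensitivity of a Chain

We first show that chains cannot accumulate by more than a constant factor.

**Lemma 5.1.** *Let $K$ be a nonnegative $N\times N$ matrix, and let $\kappa$ be the maximum of $w^{1/d}/d$ over its chains. For every $\lambda\ge0$, with $\Lambda=\operatorname{diag}(\lambda)$,*
$$\rho(\Lambda K)\le4e\,\kappa\,\|\lambda\|_1 .$$

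*Proof.* We bound eigenvalues by minors, bound minors by eigenvalues of the entrywise square, and iterate. Put $c=2\sqrt e$. For a real matrix $H$, let $H_J$ be its principal submatrix on $J$, let $H^{\circ q}$ be its entrywise $q$th power, and let
$$\beta(H)=\max_{J\ne\emptyset}|\det H_J|^{1/|J|}/|J| .$$

*Eigenvalues from minors.* We claim that
$$\rho(\Lambda H)\le c\,\beta(H)\,\|\lambda\|_1.\tag{2}$$
Expand in principal minors and use $\sum_{|J|=d}\prod_{j\in J}\lambda_j\le\|\lambda\|_1^d/d!$. For complex $z$ this gives
$$|\det(I-z\Lambda H)-1|\le\sum_{d=1}^N\frac{d^d}{d!}\big(|z|\,\beta(H)\,\|\lambda\|_1\big)^d .$$
The tree-function identity (Corless et al., 1996) states that $\sum_{d\ge1}\frac{d^d}{d!}(ye^{-y})^d=\frac{y}{1-y}$ for $0\le y<1$. At $y=1/2$ we have $ye^{-y}=1/c$, and the series equals 1. The finite sum above is therefore less than 1 whenever $|z|\beta(H)\|\lambda\|_1\le1/c$. The determinant has no zero there, which proves (2).

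*Minors from eigenvalues.* Every real $d\times d$ matrix satisfies
$$|\det H|^{2/d}\le\rho(H^{\circ2}).\tag{3}$$
Indeed, for $\rho'>\rho(H^{\circ2})$, the vector $v=(\rho'I-H^{\circ2})^{-1}\mathbf 1$ is positive and satisfies $H^{\circ2}v\le\rho'v$. The matrix with entries $H_{ij}\sqrt{v_j/v_i}$ is similar to $H$, and its rows have squared length at most $\rho'$. Apply Hadamard's inequality and let $\rho'$ decrease to $\rho(H^{\circ2})$.

*Iteration.* For integers $q\ge1$ define
$$G_q=\max_{J\ne\emptyset}|\det K_J^{\circ q}|^{1/(q|J|)}/|J| .$$
Let $|J|=d$. Apply (3), and then (2) with $\lambda=\mathbf 1$:
$$|\det K_J^{\circ q}|^{2/d}\le\rho(K_J^{\circ2q})\le c\,d\max_{1\le\ell\le d}\frac{(\ell G_{2q})^{2q}}{\ell}=c\,(dG_{2q})^{2q}.$$
Thus $G_q\le c^{1/(2q)}G_{2q}$. Since $\frac12+\frac14+\dots=1$, we get $G_1\le c\,G_q$ whenever $q$ is a power of two.

High entrywise powers see only the heaviest cycles, as in Friedland (1986). A permutation of $J$ splits into cycles, and a cycle of length $\ell\le d$ has weight at most $(d\kappa)^\ell$ in $K$. Hence $|\det K_J^{\circ q}|\le d!\,(d\kappa)^{qd}$, and so $G_q\le N^{1/q}\kappa$. Letting $q\to\infty$ gives $\beta(K)=G_1\le c\kappa$. One more application of (2) finishes the proof, because $c^2=4e$. □

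Spreading $\lambda$ uniformly over the best chain gives $\nu(K)\ge\kappa$, so $\kappa\le\nu(K)\le4e\kappa$. For the adjacency matrix of a digraph whose shortest cycle has length $g$, we have $\kappa=1/g$, and the spectral radius is at most $4eN/g$. These are the two consequences stated in Section 2.

To control cancellation we need a numerical estimate.

**Lemma 5.2.** *For $d\ge2$ and $1\le\ell<d$, let $a_\ell=2^{\ell/d-1}(\ell/d)^\ell$ and $\sigma_d=\sum_{\ell<d}a_\ell$. Then $a_\ell\le1/e$. Moreover, $\sigma_2<0.36$, $\sigma_d<0.8$ for $d\le11$, and $\sigma_d<0.9$ for all $d$.*

*Proof.* Since $\ln a_\ell$ is convex in $\ell$, it suffices to bound the two end terms. We have $a_1=2^{1/d-1}/d\le2^{-3/2}<1/e$, and
$$\ln a_{d-1}=-1-\frac{\ln2}{d}+\sum_{j\ge1}\frac{d^{-j}}{j(j+1)}\le-1-\frac{\ln2}{d}+\frac{2}{3d}<-1 .$$
The values of $\sigma_2,\dots,\sigma_{11}$, rounded up, are
$$.36,\ .57,\ .69,\ .75,\ .77,\ .78,\ .77,\ .76,\ .75,\ .73 .$$

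For $d\ge12$ use $\sigma_d\le\bar\sigma_d:=\sum_{\ell<d}(\ell/d)^\ell$. Direct evaluation gives $\bar\sigma_{12}=0.8498\ldots$. For $\ell\le3$, term $\ell$ of $\bar\sigma_{d+1}$ is at most term $\ell$ of $\bar\sigma_d$. For $\ell\ge5$ it is at most term $\ell-1$ of $\bar\sigma_d$, because $(1+k/\ell)^{-\ell}$ decreases in $\ell$ for fixed $k>0$. So $\bar\sigma_{d+1}\le\bar\sigma_d+(4/(d+1))^4$, and
$$\bar\sigma_d<0.85+\int_{12}^\infty256\,y^{-4}\,dy<0.9 .\qquad\square$$

**Lemma 5.3.** *Let $w$ be the weight of the chain chosen in step 3, and let $H_{ij}=M^b(\xi)_{x_ix_j}$ for $1\le i,j\le d$. Then $|\det H|\ge2^{1-d}w$.*

*Proof.* For $d=1$ we have $H=w$. Let $d\ge2$ and $\gamma=w^{1/d}$. The entries $H_{i,i+1}$ are positive with product $\gamma^d$. So there is a positive diagonal matrix $D$ such that $H'=\gamma^{-1}DHD^{-1}$ has $H'_{i,i+1}=1$ for all $i$.

Any other entry has the form $H'_{i,i+1-\ell}$ with $1\le\ell<d$. It closes the shorter chain $(x_{i+1-\ell},\dots,x_i)$, whose weight $w'$ is at least $\gamma^\ell|H'_{i,i+1-\ell}|$. Minimality of the reduced price gives $\ell(2w')^{-1/\ell}\ge d\,2^{-1/d}/\gamma$, which rearranges to $w'\le\gamma^\ell a_\ell$. Therefore $|H'_{i,i+1-\ell}|\le a_\ell$.

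A cyclic shift of columns turns $H'$ into $I+F$. Here $F$ has zero diagonal, entries of magnitude at most $1/e$, and absolute row sums at most $\sigma_d<1$. Thus $\operatorname{tr}F=0$ and $|(F^j)_{ii}|\le\sigma_d^{j-1}/e$. The series $\ln\det(I+F)=\sum_{j\ge1}(-1)^{j+1}\operatorname{tr}(F^j)/j$ gives
$$\frac1d\ln\det(I+F)\ge-\psi(\sigma_d),\qquad\psi(\sigma)=\frac1e\sum_{j\ge2}\frac{\sigma^{j-1}}{j}=\frac1e\left(\frac{-\ln(1-\sigma)}{\sigma}-1\right).$$
In the cases $d=2$, $3\le d\le11$ and $d\ge12$, Lemma 5.2 bounds $\psi(\sigma_d)$ by $0.09$, $0.38$ and $0.58$. In the same cases $(1-1/d)\ln2$ exceeds $0.34$, $0.46$ and $0.63$. Hence $\det(I+F)\ge2^{1-d}$, and $|\det H|=w\det(I+F)$. □

## 6. Correctness and Complexity

We can now prove the main result.

**Theorem 6.1.** *For every finite discounted MDP with a unique optimal policy $\pi$, and all choices of error spaces and norms:*

1. *Every valid error with $\|\delta\|<\hat r/(4e)$ leaves $\pi$ optimal.*
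2. *If $\hat r<\infty$, the algorithm returns an error $\delta^*\notin C$ with $\|\delta^*\|=2\hat r$, divided equally among the actions of one chain.*

*Consequently,*
$$\min\{r_0,\ \hat r/(4e)\}\ \le\ r\ \le\ \min\{r_0,\ 2\hat r\}.$$
*Given $\pi$, the algorithm uses $O(|A|n^5)$ arithmetic operations, including roots, and $O(|A|n^3)$ maximizations of a linear function over the unit ball of some $E_x$.*

*Proof.* For the first claim put $\lambda_x=\|\delta_x\|_x$. For each $b$ we have $|M^b(\delta)|\le\Lambda K^b$ entrywise. Lemma 5.1 gives
$$\rho(M^b(\delta))\le\rho(\Lambda K^b)\le4e\|\delta\|/\hat r<1 .$$
So $\det(I-tM^b(\delta))$ does not vanish for $t\in[0,1]$, and it is positive at $t=1$. By (1), every gap stays positive.

For the second claim put $\tau=2\hat r/d$. Rows outside the chain vanish, so the determinant in step 5 equals
$$P(\epsilon)=\det(I-\tau\operatorname{diag}(\epsilon)H).$$
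This polynomial is affine in each $\epsilon_i$. Its constant coefficient is 1, and the coefficient of $\epsilon_1\cdots\epsilon_d$ is $\chi=(-\tau)^d\det H$. The smallest reduced price is strictly less than $\hat r$, so Lemma 5.3 gives
$$|\chi|^{1/d}\ge\frac{\hat r}{d\,(2w)^{-1/d}}>1 .$$
Draw $\epsilon$ uniformly among the sign vectors with $\chi\,\epsilon_1\cdots\epsilon_d<0$. The product over any nonempty proper subset of coordinates has mean zero. The mean of $P$ is therefore $1-|\chi|<0$, and suitable signs exist. By (1), the resulting $\delta^*$ is either invalid or makes $\pi$ suboptimal.

To find the signs, fix them one at a time while keeping the conditional mean negative. That mean involves only the constant and top coefficients of $P$ in the remaining variables, and each of these is a determinant.

Finally, the heaviest closed walks of all lengths up to $n+1$ in $K^b$ can be found in $O(n^4)$ operations by taking $(\max,\times)$ matrix powers. A closed walk that repeats an action contains a shorter chain with at least the same geometric mean weight. Both $d$ and $d\,2^{-1/d}$ are increasing, so the best closed walks in steps 2 and 3 are chains. There are at most $|A|n$ choices of $b$, which gives the stated counts. □

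The linear maximizations have closed forms for the Euclidean and total variation norms. The guarantee in the first claim applies to every initial distribution.

Theorem 6.1 yields a stopping rule. Suppose that tests reveal actions exactly and that the untested actions have total error at most $t$. Insert the measured values into the model, set $E_x=\{0\}$ for tested actions, and run the algorithm, assuming that the corrected model has a unique optimal policy. If $\hat r>4et$, that policy is optimal in the true world, and exploration can end. Otherwise the algorithm exhibits a chain of untested actions on which an error of at most $8et$ leaves $C$. These actions can be tested next.

## 7. Limits of the Analysis

One might hope to compute $r$ exactly, to add errors in squares, or to let the ball extend beyond the probability simplex and ignore its invalid part. Each change makes the problem hard.

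**Theorem 7.1.** *The following hold for MDPs with $\alpha=1/2$ that are acyclic apart from a terminal state, in which one state offers a choice and each uncertain action has two successors.*

1. *Computing $r$ is NP-hard.*
2. *If total error is measured by $(\sum_x\|\delta_x\|_x^2)^{1/2}$, the radius has no polynomial-time constant-factor approximation, assuming the Exponential Time Hypothesis.*
3. *It is NP-hard to approximate $\inf\{\|\delta\|:\delta\text{ is valid and makes }\pi\text{ suboptimal}\}$ within any constant factor.*

*Proof.* All three parts use one construction. Take an acyclic digraph with source $o$, sink $z$, inner vertices $1,\dots,N$, and no edge from $o$ to $z$. Give it rational edge weights with $\sum_j|w_{ij}|\le1$ for each $i$. Define
$$Z_z=1,\qquad Z_i=u_i\sum_jw_{ij}Z_j,\qquad f(u)=\sum_jw_{oj}Z_j .$$
Thus $f$ sums, over all paths from $o$ to $z$, the product of the edge weights and the variables on the path.

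Given $\theta>0$ and $\eta\in(0,1)$, build an MDP as follows. All unspecified rewards are zero.

- States $z$ and $\bar z$ pay 1 and 0, and then terminate.
- Each vertex $i\ne z$ has states $i^+$ and $i^-$. With probability $|w_{ij}|$, state $i^+$ moves to $j$ if $w_{ij}>0$ and to $\bar j$ if $w_{ij}<0$. State $i^-$ does the opposite. The remaining probability leads to termination.
- Each inner vertex has states $i$ and $\bar i$. They move to $i^+$ with probabilities $\eta+4u_i$ and $\eta$, and otherwise to $i^-$.
- At the start state the agent either collects $\theta/4$ and moves to $o^-$, or moves to $o^+$.

Only the $u_i$ are uncertain. The expert sets them to zero, and the error of action $i$ has size $|u_i|$. Backward induction gives $V(i)-V(\bar i)=Z_i$, so the only gap is $(\theta-f(u))/4$. In the first two parts we take $\eta=1/2$, so that $r_0=1/8$.

*Part 1.* Take a graph on $N$ vertices with clique number $\omega$, and let $2\le k\le N$. Put $\mu=N^{-2}$ and $t=1/10$. Set $w_{oi}=1/N$, $w_{iz}=1/2$, and $w_{ij}=\mu$ for each edge with $i<j$. Then
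$$2Nf(u)=\sum_iu_i+\mu\sum_{\text{edges }ij}u_iu_j+\text{higher terms}.$$
All coefficients are nonnegative, and the higher terms total at most $\mu^2t^3$ when $\|u\|_1\le t$. By Motzkin and Straus (1965), the maximum of $\sum_{\text{edges}}u_iu_j$ over the unit simplex is $\frac12(1-1/\omega)$. Hence the maximum of $2Nf$ on the ball of radius $t$ lies between $t+\frac{\mu t^2}2(1-1/\omega)$ and that number plus $\mu^2t^3$. Choose
$$2N\theta=t+\frac{\mu t^2}{2}\Big(1-\frac1{k-1/2}\Big).$$
If $\omega\ge k$, the maximum exceeds $2N\theta$. If $\omega<k$, it falls short by at least $\mu^2t^2/4-\mu^2t^3>0$. So $r<t$ if and only if $\omega\ge k$.

*Part 2.* Under the Exponential Time Hypothesis, $\|Q\|_{2\to4}=\max_{\|v\|_2=1}\|Qv\|_4$ has no polynomial-time constant-factor approximation for $m\times m$ matrices $Q$ (Barak et al., 2012, Theorem 2.5). Scale $Q$ so that its largest entry has magnitude 1. Use three layers of $m$ vertices, with variables $u',u'',u'''$. Edges from the source and to the sink have weight $1/m$. Vertex $j$ of each outer layer is joined to vertex $y$ of the middle layer with weight $Q_{yj}/m$. Then
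$$f=m^{-4}\sum_yu''_y\,(Qu')_y\,(Qu''')_y .$$
By Cauchy–Schwarz, $f\le m^{-4}\|u''\|_2\|Qu'\|_4\|Qu'''\|_4$. Equality holds when $u'=u'''$ and $u''$ is a positive multiple of the entrywise square of $Qu'$. So the maximum on the Euclidean ball of radius $t$ is $m^{-4}(t/\sqrt3)^3\|Q\|_{2\to4}^2$. With $\theta=m^{-4}/8000$, the radius equals $\frac{\sqrt3}{20}\|Q\|_{2\to4}^{-2/3}$, which is less than $1/8$. Approximating it approximates the norm.

*Part 3.* Given a 3-CNF formula, create a layer of two truth values for each variable, then a layer with one vertex, then a layer of three literals for each clause. Say there are $L$ layers and $N$ vertices. Join the source, the consecutive layers and the sink completely, with weight $\mu=1/N$. Add an edge of weight $-\mu$ from each truth value to each literal that it falsifies. Fix any rational $t\in(0,1/8]$, and set $\theta=\frac12\mu^{L+1}(t/L)^L$ and $\eta=\theta/N$.

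If the formula is satisfiable, put $t/L$ on a satisfying assignment, on the middle vertex, and on one true literal per clause. This error is valid, has size $t$, and gives $f=2\theta$.

Suppose the formula is unsatisfiable. Consider the set where $u\ge0$ and each layer sums to at most 1. Since $f$ is affine in each layer, it attains its maximum there at a 0/1 point selecting at most one vertex per layer. The only possible positive term is $\mu^{L+1}$, and it requires a selection in every layer. In that case some selected literal is false, and a shorter path contributes at most $-\mu^{L+1}$. So $f\le0$ on this set.

Now let $u$ be valid with $\|u\|_1\le1$. Its positive part lies in that set, and $u_i\ge-\eta/4$ for all $i$. The absolute path weights sum to at most 1, so the partial derivatives of $f$ are bounded by 1 on $[-1,1]^N$. Therefore $f(u)\le N\eta/4<\theta$. The infimum is thus at most $t$ for satisfiable formulas and at least 1 for unsatisfiable ones. □

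## 8. Conclusions

Errors that are harmless one at a time can overturn a policy together. When errors are summed, their combined effect is captured up to a universal constant by one chain of actions, and that chain can be found in polynomial time. Changing the way errors are aggregated can destroy this tractability.

We have not optimized the factor $8e$, and we have not evaluated the stopping rule experimentally. Theorem 7.1 leaves open whether the joint radius can be approximated within $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. It is also open whether a constant factor is achievable when optimality is required only from a single start state.
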